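# A Square-Root Law for the Inertial Safeguard in Subgradient Extragradient Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-adaptive inertial subgradient extragradient schemes of Wu, Zhu, Shan and Yin for solvable monotone Lipschitz variational inequalities in Hilbert spaces. These schemes use viscosity weights $\theta_k\to0$ with $\sum\theta_k=\infty$, bound the inertial coefficient by $\rho<1$, and bound the length of the inertial step by a safeguard $\varepsilon_k=o(\theta_k)$. We prove that strong convergence to the same solution persists when $\varepsilon_k=o(\sqrt{\theta_k})$, and more generally under an averaged form of this condition. For nonincreasing $\varepsilon_k$, $\rho$ close to $1$ and dimension at least three, the averaged condition is also necessary for convergence on all problems. If, in addition, $1/\theta_k$ has bounded increments, the exact requirement is $\varepsilon_k=o(\sqrt{\theta_k})$ for these $\rho$ and for $\rho=1$, and it jumps to $\varepsilon_k=o(\theta_k)$ for every $\rho>1$. The convergence theorem also replaces the viscosity contraction by a continuous map satisfying growth and pseudomonotonicity conditions.

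## 1. Introduction

Throughout, $H$ is a real Hilbert space, $S\subset H$ is nonempty, closed and convex, and $f\colon H\to H$. We consider the variational inequality

$$\text{find } q\in S \text{ such that } \langle f(q),y-q\rangle\ge0\quad\text{for all } y\in S, \tag{1}$$

whose solution set is written $\mathrm{Sol}(S,f)$.

For monotone Lipschitz $f$, Korpelevich's extragradient method [1] uses two projections onto $S$ per step. Censor, Gibali and Reich [2] replaced the second one by a projection onto a half-space, and Dong, Jiang and Gibali [3] added an adaptive step length. These methods converge weakly. Strong convergence is obtained by adding a Halpern or viscosity term [4–6].

Wu, Zhu, Shan and Yin [7] combined the step of [3] with a viscosity term of weight $\theta_k$ and with the inertial extrapolation

$$v^k=u^k+\rho_k(u^k-u^{k-1}),\qquad 0\le\rho_k\le\rho,\qquad \rho_k\|u^k-u^{k-1}\|\le\varepsilon_k. \tag{2}$$

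Their two theorems give strong convergence to the minimum-norm solution and to the point $u^\dagger=P_{\mathrm{Sol}(S,f)}g(u^\dagger)$, where $g$ is a contraction. Both assume $\rho<1$ and

$$\varepsilon_k=o(\theta_k). \tag{3}$$

Condition (3) is the standard safeguard for strongly convergent inertial methods, including those for pseudomonotone operators; see [8–10]. It makes the inertial step so short that it can be treated as an arbitrary error. For related schemes, the safeguard can be dropped if the inertial coefficients are suitably small and regular [11, 12]. For weak convergence of the inertial proximal method with any $\rho<1$, Alvarez and Attouch [13] need only the quadratic condition $\sum\rho_k\|u^k-u^{k-1}\|^2<\infty$. Recent schemes with two inertial terms [14, 15] converge weakly, or strongly under strong pseudomonotonicity. The contraction $g$ has been replaced by Meir–Keeler maps [16] and by steepest descent steps for strongly monotone operators [17].

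We determine how far (3) can be relaxed. Suppose that $\dim H\ge3$, that $\varepsilon_k$ is nonincreasing, and that $1/\theta_k$ has bounded increments, as for $\theta_k=(k+1)^{-\alpha}$ with $0<\alpha\le1$. There is $\rho_0<1$, depending on the other constants of the method, for which the following holds.

| Bound on the inertial coefficient | Every run on every admissible problem converges strongly to $u^\dagger$ if and only if |
|---|---|
| $\rho_0<\rho\le1$ | $\varepsilon_k=o(\sqrt{\theta_k})$ |
| $\rho>1$ | $\varepsilon_k=o(\theta_k)$ |

For $\rho<1$ no regularity of $\theta_k$ is needed. The condition

$$\lim_{m\to\infty}\ \sup_{n\ge m}\ \frac{\sum_{k=m}^n\varepsilon_k^2}{1+\sum_{k=m}^n\theta_k}=0 \tag{4}$$

is then always sufficient, and it is necessary when $\rho>\rho_0$, $\dim H\ge3$ and $\varepsilon_k$ is nonincreasing. The sufficiency results also cover sequentially weakly continuous pseudomonotone $f$, and a class of maps $g$ for which $I-g$ need not be monotone. We do not study convergence rates, for which other, anchored schemes are known to be optimal [18].

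The convergence proof builds on the positive-part estimate of [13], and its division of the indices into two classes is in the spirit of Maingé [19]. Necessity comes from one problem in $\mathbb R^3$. There, inertia sustains a rotation of amplitude about $\varepsilon_k$ around the solution set. The rotation causes a drift of order $\varepsilon_k^2$ along that set, which competes with the viscosity term.

Section 2 contains definitions and two auxiliary lemmas. Section 3 states the algorithm, proves convergence, and then proves the two converse theorems.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $a^\pm=\max\{\pm a,0\}$. The letters $c,C$ denote positive constants independent of $k$, and $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$ for large $k$. For a nonempty closed convex set $K$, the point $p=P_K(u)$ is characterized by $p\in K$ and $\langle u-p,y-p\rangle\le0$ for all $y\in K$. For $u,u'\in H$ and $r\in\mathbb R$,

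$$\|u+r(u-u')\|^2-\|u\|^2=r(\|u\|^2-\|u'\|^2)+r(1+r)\|u-u'\|^2. \tag{5}$$

**Definition 1.** An operator $F\colon H\to H$ is *monotone* if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v$. It is *pseudomonotone* if $\langle F(v),u-v\rangle\ge0$ implies $\langle F(u),u-v\rangle\ge0$.

We use Minty's lemma [20]: if $F$ is continuous and pseudomonotone, then $q\in K$ solves the variational inequality for $F$ on $K$ if and only if $\langle F(y),y-q\rangle\ge0$ for all $y\in K$. In particular, the solution set is closed and convex.

Fix a sequence with

$$\theta_k\in(0,1),\qquad\theta_k\to0,\qquad\sum_{k\ge1}\theta_k=\infty.$$

We call it *regular* if $\sup_k|1/\theta_{k+1}-1/\theta_k|<\infty$. This implies $\theta_{k+1}/\theta_k\to1$.

**Definition 2.** A nonnegative sequence $(a_k)$ is *negligible* if there are $\eta_m\to0$ such that, for all large $m$ and all $n\ge m$,

$$\sum_{k=m}^na_k\le\eta_m\Big(1+\sum_{k=m}^n\theta_k\Big).$$

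Thus (4) says that $(\varepsilon_k^2)$ is negligible. Summable sequences and sequences of order $o(\theta_k)$ are negligible. Negligible sequences tend to zero, and their class is stable under sums, positive multiples, domination and a shift of the index by one.

**Lemma 1.** *Let $(\theta_k)$ be regular. There is $B\ge1$ such that $N_k=\lfloor1/(2B\theta_k)\rfloor$ satisfies $N_k\le k/2$, and $\theta_j\le2\theta_k$ for $k-N_k\le j\le k$. Moreover, every nonincreasing negligible sequence is $o(\theta_k)$.*

*Proof.* Let $B$ bound $1/\theta_1$ and all the numbers $|1/\theta_{k+1}-1/\theta_k|$. Then $1/\theta_k\le Bk$, so $N_k\le k/2$. For the indicated $j$ we have $1/\theta_j\ge1/\theta_k-BN_k\ge1/(2\theta_k)$. Summing over these $j$ gives $\sum\theta_j\le3$, while $\sum a_j\ge a_k/(2B\theta_k)$ if $(a_k)$ is nonincreasing. The last assertion follows. □

Let $g\colon H\to H$ and $G=I-g$. We impose two conditions.

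**(G1)** $G$ is continuous, $\|G(u)\|\le C(1+\|u\|)$, and $\liminf_{\|u\|\to\infty}\langle G(u),u\rangle/\|u\|^2>0$.

**(G2)** If $q\in H$ and a bounded sequence $(y_n)$ satisfies
$$\liminf_n\langle G(q),y_n-q\rangle\ge0\quad\text{and}\quad\limsup_n\langle G(y_n),y_n-q\rangle\le0,$$
then $y_n\to q$.

Condition (G2) is a variant of Browder's condition $(S)_+$. Both conditions hold if $g$ is Lipschitz and for every $\delta>0$ there is $\alpha<1$ with
$$\langle g(u)-g(v),u-v\rangle\le\alpha\|u-v\|^2\qquad\text{whenever }\|u-v\|\ge\delta.$$
This includes contractions and all $g$ for which $G$ is Lipschitz and strongly monotone. Both conditions are preserved when $G$ is multiplied by a continuous scalar function lying between two positive constants, an operation that may destroy monotonicity.

**Lemma 2.** *Under (G1) and (G2), $P_Kg$ has exactly one fixed point for every nonempty closed convex $K\subset H$.*

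*Proof.* The fixed points are the solutions of the variational inequality for $G$ on $K$. Applied to constant sequences, (G2) gives

$$y\ne q,\quad\langle G(q),y-q\rangle\ge0\quad\Longrightarrow\quad\langle G(y),y-q\rangle>0. \tag{6}$$

This proves uniqueness and shows that $G$ is pseudomonotone.

Existence follows by a standard argument. Fix $y_0\in K$, and let $K_R=\{u\in K:\|u\|\le R\}$ with $R>\|y_0\|$. The sets $\{u\in K_R:\langle G(y),y-u\rangle\ge0\}$, $y\in K_R$, are weakly compact. By Brouwer's theorem, the variational inequality on the convex hull of finitely many points $y$ has a solution, and by (6) it belongs to the corresponding sets. Hence all the sets have a common point $q_R$, which solves the problem on $K_R$ by Minty's lemma. Since $\langle G(q_R),q_R-y_0\rangle\le0$, (G1) bounds $\|q_R\|$ independently of $R$. For large $R$ we have $\|q_R\|<R$, and then $q_R$ solves the problem on $K$. □

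## 3. Main Result

We assume the following about (1).

**(C1)** $\mathrm{Sol}(S,f)\neq\emptyset$.

**(C2)** $f$ is monotone, or $f$ is pseudomonotone and sequentially weakly continuous.

**(C3)** $f$ is Lipschitz continuous with a constant $L>0$, which need not be known.

Fix $\sigma\in(0,1)$, $\tau\in(0,2)$, $\gamma_1>0$ and $\rho>0$. Let $\varepsilon_k>0$, and let $\lambda_k\in(0,1]$ satisfy $\lambda_*:=\liminf_k\lambda_k>0$.

> **Algorithm 1.** Choose $u^0,u^1\in H$. For $k=1,2,\dots$ perform the following steps.
>
> **Step 1.** Let $\bar\rho_k=\min\{\rho,\varepsilon_k/\|u^k-u^{k-1}\|\}$, with $\bar\rho_k=\rho$ if $u^k=u^{k-1}$. Choose any $\rho_k\in[0,\bar\rho_k]$ and put $v^k=u^k+\rho_k(u^k-u^{k-1})$.
>
> **Step 2.** Put $x^k=P_S(v^k-\gamma_kf(v^k))$ and
> $$\gamma_{k+1}=\min\Big\{\gamma_k,\frac{\sigma\|v^k-x^k\|}{\|f(v^k)-f(x^k)\|}\Big\},$$
> with $\gamma_{k+1}=\gamma_k$ if $f(v^k)=f(x^k)$.
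>
> **Step 3.** Put $\kappa^k=v^k-x^k-\gamma_k(f(v^k)-f(x^k))$ and $\zeta_k=\langle v^k-x^k,\kappa^k\rangle/\|\kappa^k\|^2$, with $\zeta_k=0$ if $\kappa^k=0$. Put
> $$T^k=\{y:\langle v^k-\gamma_kf(v^k)-x^k,y-x^k\rangle\le0\},\qquad t^k=P_{T^k}(v^k-\tau\zeta_k\gamma_kf(x^k)).$$
>
> **Step 4.** Put $u^{k+1}=(1-\theta_k-\lambda_k)v^k+\lambda_kt^k+\theta_kg(v^k)$.

A *run* is any sequence generated in this way. The first algorithm of [7] corresponds to $g=0$, and the second to $\lambda_k=1-\theta_k$.

Two conventions differ from the printed text of [7]. We evaluate the stepsize quotient at $(v^k,x^k)$, as is usual, rather than at $(u^k,x^k)$. The two rules agree when $\gamma_kL\le\sigma$, which is the inequality used in the proofs of [7]. We also omit the stopping test, because a solution met along the way need not be the one selected by $g$.

In Lemmas 3 and 4 we assume (C1)–(C3), (G1) and (G2). We let $u^\dagger$ be the fixed point of $P_{\mathrm{Sol}(S,f)}g$ and put
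$$r_k^2=\|v^k-t^k\|^2+\|v^k-x^k\|^2.$$
The first lemma collects known properties of Steps 2 and 3; see [3, 7, 21].

**Lemma 3.** *(i) There is $c>0$ such that, for large $k$ and all $q\in\mathrm{Sol}(S,f)$,*
$$\|t^k-q\|^2\le\|v^k-q\|^2-cr_k^2.$$

*(ii) If $v^k\rightharpoonup p$ and $r_k\to0$ along a subsequence, then $p\in\mathrm{Sol}(S,f)$.*

*Proof.* The sequence $(\gamma_k)$ is nonincreasing and bounded below by $\min\{\gamma_1,\sigma/L\}$. Hence $\gamma_k/\gamma_{k+1}\to1$. With $\sigma'=(1+\sigma)/2$, for large $k$ we obtain
$$\gamma_k\|f(v^k)-f(x^k)\|\le\sigma'\|v^k-x^k\|.$$
In particular, $\|\kappa^k\|\le2\|v^k-x^k\|$. Also $S\subset T^k$, and the definition of $T^k$ reads

$$\gamma_k\langle f(x^k),y-x^k\rangle\ge\langle\kappa^k,y-x^k\rangle\qquad(y\in T^k). \tag{7}$$

(i) We drop the index. If $v=x$, then $t=v$ and there is nothing to prove. Otherwise $\langle v-x,\kappa\rangle\ge(1-\sigma')\|v-x\|^2$. Thus $\zeta>0$, and $d=\zeta\kappa$ satisfies $\|d\|\ge\frac12(1-\sigma')\|v-x\|$. We use the projection inequality, then $\langle f(x),x-q\rangle\ge0$ and (7) with $y=t$:
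$$\begin{aligned}\|t-q\|^2&\le\|v-q\|^2-\|v-t\|^2-2\tau\zeta\gamma\langle f(x),t-q\rangle\\&\le\|v-q\|^2-\big(\|v-t\|^2-2\tau\langle d,v-t\rangle+2\tau\|d\|^2\big).\end{aligned}$$
Since $\tau^2<2\tau$, the expression in parentheses is at least $c(\|v-t\|^2+\|d\|^2)$.

(ii) Along the subsequence, $x^k\rightharpoonup p$, so $p\in S$. Fix $y\in S$. By (7), $\liminf\langle f(x^k),y-x^k\rangle\ge0$. If $f$ is monotone, this gives $\langle f(y),y-p\rangle\ge0$.

In the other case of (C2) we may assume $f(p)\ne0$, so that $\liminf\|f(x^k)\|>0$. The points
$$y^k=y+\langle f(x^k),y-x^k\rangle^-\,\frac{f(x^k)}{\|f(x^k)\|^2}$$
converge strongly to $y$ and satisfy $\langle f(x^k),y^k-x^k\rangle\ge0$. Hence $\langle f(y^k),y^k-x^k\rangle\ge0$, and again $\langle f(y),y-p\rangle\ge0$. Minty's lemma finishes the proof. □

The next lemma describes the passage from $v^k$ to $u^{k+1}$. It does not assume that the run is bounded.

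**Lemma 4.** *There is $c>0$ with the following property. For every $\delta>0$ there is $\eta>0$ such that, for large $k$:*

*(i) if $\|v^k-u^\dagger\|<\delta$, then $\|u^{k+1}-u^\dagger\|\le2\delta$;*

*(ii) if $\|v^k-u^\dagger\|\ge\delta$, then*
$$\|u^{k+1}-u^\dagger\|^2\le(1-\eta\theta_k)\|v^k-u^\dagger\|^2-c\|u^{k+1}-v^k\|^2.$$

*Proof.* Put $w^k=v^k+\lambda_k(t^k-v^k)$, so that $u^{k+1}=w^k-\theta_kG(v^k)$. By Lemma 3 and convexity, there is $c>0$ such that, for large $k$,
$$\|w^k-u^\dagger\|^2\le\|v^k-u^\dagger\|^2-4cr_k^2.$$
This and (G1) prove (i).

Now expand $\|w^k-u^\dagger-\theta_kG(v^k)\|^2$. We have $\|w^k-v^k\|\le r_k$ and $\|u^{k+1}-v^k\|^2\le2r_k^2+2\theta_k^2\|G(v^k)\|^2$. Young's inequality and (G1) therefore give
$$\|u^{k+1}-u^\dagger\|^2+c\|u^{k+1}-v^k\|^2\le\|v^k-u^\dagger\|^2-\theta_kR_k+C\theta_k^2(1+\|v^k-u^\dagger\|^2),$$
where
$$R_k=cr_k^2/\theta_k+2\langle G(v^k),v^k-u^\dagger\rangle.$$
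It suffices to show that $R_k/\|v^k-u^\dagger\|^2$ has a positive lower bound over the large indices with $\|v^k-u^\dagger\|\ge\delta$.

Otherwise its upper limit is nonpositive along a subsequence of these indices. By (G1), $(v^k)$ is bounded along this subsequence. Hence, along it, $r_k^2=O(\theta_k)$ and $\limsup\langle G(v^k),v^k-u^\dagger\rangle\le0$. By Lemma 3(ii), all weak cluster points of the subsequence lie in $\mathrm{Sol}(S,f)$, so $\liminf\langle G(u^\dagger),v^k-u^\dagger\rangle\ge0$. Now (G2) gives $v^k\to u^\dagger$ along the subsequence, a contradiction. □

**Theorem 1.** *Assume (C1)–(C3), (G1), (G2), and one of the following conditions:*

*(a) $\rho<1$ and (4) holds, for example $\varepsilon_k=o(\sqrt{\theta_k})$;*

*(b) $\rho=1$, $(\theta_k)$ is regular, and $\varepsilon_k=o(\sqrt{\theta_k})$;*

*(c) $\rho>1$ and $\varepsilon_k=o(\theta_k)$.*

*Then every run of Algorithm 1 converges strongly to the unique point $u^\dagger=P_{\mathrm{Sol}(S,f)}g(u^\dagger)$.*

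*Proof.* We use only (2) and Lemma 4, so we may translate the sequences and assume $u^\dagger=0$. Fix $\delta>0$ and take $c,\eta$ from Lemma 4. Call $k$ *near* if $\|v^k\|<\delta$ and *far* otherwise. All indices below are large. Put
$$p_k=\|v^k\|^2-\|u^k\|^2,\qquad n_k=\|v^k\|^2-\|u^{k+1}\|^2,\qquad s_k=\|u^{k+1}-v^k\|,$$
and let $P_k=p_k^+$ and $h_k=\eta\delta^2\theta_k/2$. Then

$$\|u^{k+1}\|^2-\|u^k\|^2=p_k-n_k,\qquad P_k\le2\varepsilon_k\|v^k\|. \tag{8}$$

For far $k$, Lemma 4 gives

$$n_k\ge cs_k^2+\eta\theta_k\|v^k\|^2\ge cs_k^2+2h_k. \tag{9}$$

**Claim 1.** *If $\rho\le1$ and $k$ is far, then*

$$P_{k+1}\le\rho_{k+1}P_k+2\varepsilon_{k+1}(\varepsilon_k+s_k). \tag{10}$$

By (5) and (8),

$$p_{k+1}=\rho_{k+1}\big(p_k-n_k+(1+\rho_{k+1})\|u^{k+1}-u^k\|^2\big). \tag{11}$$

Here $n_k\ge0$, $\rho_{k+1}\|u^{k+1}-u^k\|\le\varepsilon_{k+1}$ and $\|u^{k+1}-u^k\|\le\varepsilon_k+s_k$. This proves (10).

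**Claim 2.** *There are numbers $\Phi_k\ge\|u^k\|^2$ and a negligible sequence $(E_k)$ such that*

$$\Phi_{k+1}\le\Phi_k-h_k+E_k\quad(k\text{ far}),\qquad\Phi_{k+1}\le4\delta^2+o(1)\quad(k\text{ near}). \tag{12}$$

For near $k$, Lemma 4(i) and (8) give $\|u^{k+1}\|\le2\delta$ and $P_{k+1}=O(\varepsilon_{k+1})$. This yields the second inequality for each choice of $\Phi_k$ below. So let $k$ be far.

*Case (a).* Put $\Phi_k=\|u^k\|^2+P_k/(1-\rho)$. By (8)–(10) and Young's inequality,
$$\Phi_{k+1}-\Phi_k\le-n_k+\frac{2\varepsilon_{k+1}(\varepsilon_k+s_k)}{1-\rho}\le-2h_k+C(\varepsilon_k^2+\varepsilon_{k+1}^2).$$
The last term is negligible by (4).

*Case (b).* We first show that

$$P_{k+1}^2\le P_k^2-h_kP_k+\tfrac12h_k^2+16\varepsilon_{k+1}^2(\varepsilon_k^2+s_k^2). \tag{13}$$

If $\rho_{k+1}\ge1/2$, then $\|u^{k+1}-u^k\|\le2\varepsilon_{k+1}$. Since $\varepsilon_{k+1}^2=o(h_k)$, (9) and (11) give $P_{k+1}\le(P_k-h_k)^+$, which implies (13). If $\rho_{k+1}<1/2$, then (10) gives
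$$P_{k+1}^2\le\tfrac12P_k^2+8\varepsilon_{k+1}^2(\varepsilon_k+s_k)^2,$$
and (13) follows from $(P_k-h_k)^2\ge0$.

Put $\Phi_k=\|u^k\|^2+P_k^2/h_{k-1}$. By regularity, $1/h_k-1/h_{k-1}$ is bounded. Hence (8) and (13) yield
$$\Phi_{k+1}-\Phi_k\le-n_k+\tfrac12h_k+o(1)(\varepsilon_k^2+s_k^2)+C\varepsilon_k^2\|v^k\|^2.$$
By (9), $n_k\ge\frac32h_k+cs_k^2+\frac14\eta\theta_k\|v^k\|^2$. Since $\varepsilon_k^2=o(\theta_k)$ and $\|v^k\|\ge\delta$, we obtain $\Phi_{k+1}-\Phi_k\le-h_k$.

*Case (c).* This is the classical perturbation argument. With $\Phi_k=\|u^k\|^2$,
$$\Phi_{k+1}-\Phi_k\le2\varepsilon_k\|v^k\|-\eta\theta_k\|v^k\|^2\le-h_k.$$

**Claim 3.** $\limsup_k\|u^k\|\le2\delta$.

Since $(E_k)$ is negligible, there are $\eta_m\to0$ such that, for large $m$ and all $n\ge m$,
$$\sum_{k=m}^n(E_k-h_k)\le\eta_m-\frac12\sum_{k=m}^nh_k.$$
If all large indices were far, (12) would give $\Phi_k\to-\infty$, which is impossible. So there are infinitely many near indices. For large $n$, let $m$ be the last near index below $n$. Then $m\to\infty$ as $n\to\infty$, and (12) gives
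$$\Phi_n\le\Phi_{m+1}+\eta_{m+1}\le4\delta^2+o(1).$$
This proves Claim 3. Since $\delta$ was arbitrary, the theorem follows. □

**Remark 1.** Lemma 4 and Theorem 1 use Steps 2 and 3 only through Lemma 3. They therefore apply to any step with those two properties. One example is $t^k=Uv^k$ for an averaged nonexpansive map $U$ with a fixed point, with $r_k=\|v^k-t^k\|$ and with the fixed point set of $U$ in place of $\mathrm{Sol}(S,f)$.

**Remark 2.** In finite dimension, (G2) cannot be weakened among maps satisfying (G1). By compactness it is equivalent to (6). If (6) fails for a pair $q\ne y$, take $S=[q,y]$ and $f=0$. Then both points are fixed by $P_{\mathrm{Sol}(S,f)}g$. Thus (G2) holds exactly when $g$ selects a unique solution in every problem.

We now show that (4) is necessary. One operator serves for all sequences $(\theta_k)$ and all nonincreasing $(\varepsilon_k)$.

**Theorem 2.** *Given $\sigma,\tau,\gamma_1$ and $\lambda_*$, there are $\rho_0\in(0,1)$ and a monotone Lipschitz operator $f$ on $S=H=\mathbb R^3$ with $f(0)=0$ that have the following property. Let $g=0$, so that $u^\dagger=0$. Let $\rho_0<\rho<1$, and let $(\varepsilon_k)$ be nonincreasing and violate (4). Then some run, with $\rho_k=\bar\rho_k$ for all large $k$, does not converge to $u^\dagger$.*

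*Proof.* Identify $H$ with $\mathbb R\times\mathbb C$. For $u=(\xi,z)$ put
$$\psi(u)=\frac1{\max\{1,\sqrt{(\xi+2)^2+|z|^2}\}},\qquad\varphi(u)=(\xi+2)\psi(u)-1\le0.$$
If $\mathbb B$ is the closed unit ball and $e=(1,0)$, then $(\varphi(u),\psi(u)z)=P_{\mathbb B}(u+2e)-e$. Therefore
$$F(u)=a\big(\varphi(u),(i+\psi(u))z\big)$$
is monotone and $2a$-Lipschitz, and $F(0)=0$. We fix $0<a\le\sigma/2$ smaller than a suitable absolute constant, and put $f=F/\gamma_1$.

In every run, $\gamma_k=\gamma_1$, $T^k=H$, $x^k=v^k-F(v^k)$ and $\kappa^k=F(x^k)$. If $F(v^k)\ne0$, the bound $\|F(v^k)-F(x^k)\|\le2a\|F(v^k)\|$ gives $\zeta_k=1+O(a)$. If $F(v^k)=0$, we may replace $\zeta_k$ by $1$ without changing $t^k$. Here and below, the constants in $O(a)$ are absolute.

Write $u^k=(\xi_k,z_k)$, $v^k=(\hat\xi_k,\hat z_k)$ and $b_k=\lambda_k\tau a$. Step 4 becomes

$$\xi_{k+1}=(1-\theta_k)\hat\xi_k+w_k,\qquad w_k=-b_k\zeta_k\varphi(x^k)\ge0, \tag{14}$$

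$$z_{k+1}=m_k\hat z_k,\qquad m_k=1-\theta_k-b_k\big(i+\psi(x^k)+O(a)\big). \tag{15}$$

In particular, $\operatorname{Im}m_k\ne0$. Choose $K$ so that $\lambda_k\ge\lambda_*/2$ and $\theta_k\le ab_k$ for $k\ge K$. Start from $u^0=u^1=(0,1)$. Take $\rho_k=0$ for $k\le K$ and $\rho_k=\bar\rho_k$ for $k>K$. Then $z_K\ne0$.

We measure the rotation by an instability function of Chetaev type:
$$Q_k=\operatorname{Re}\big(\omega\,\overline{z_k}\,(z_k-z_{k-1})\big),\qquad\omega=1+2i.$$

**Claim 1.** *There is $\rho_0\in(0,1)$, depending only on $a,\tau,\lambda_*$, such that for $k>K$*

$$Q_k>0,\qquad Q_{k+1}\ge(\rho_k/\rho_0)Q_k. \tag{16}$$

*Moreover, $Q_k\asymp|z_k|^2\asymp|z_{k+1}|^2$.*

Let $k\ge K$ and $\nu_k=1-1/m_k$. By (15), $\nu_k=-b_k(i+\psi(x^k)+O(a))$. For small $a$ this gives
$$\operatorname{Re}(\omega\nu_k)=b_k\big(2-\psi(x^k)+O(a)\big)\ge b_k/2,\qquad|\omega\nu_k|\le4b_k,\qquad b_k\le1/32.$$
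The difference $D=z_{k+1}-z_k$ satisfies $D=\rho_k(z_k-z_{k-1})+\nu_k(z_k+D)$. Consequently,
$$\begin{aligned}Q_{k+1}&=|D|^2+\operatorname{Re}(\omega\overline{z_k}D)\\&\ge\rho_kQ_k+|D|^2+\tfrac12b_k|z_k|^2-4b_k|z_k||D|\\&\ge\rho_kQ_k+\tfrac12|D|^2+\tfrac14b_k|z_k|^2\\&\ge\rho_kQ_k+c_0(|z_k|^2+|z_{k+1}|^2),\end{aligned}$$
where $c_0=\lambda_*\tau a/24$. Since $\rho_K=0$ and $z_K\ne0$, induction gives $Q_k>0$ for $k>K$. On the other hand,
$$Q_{k+1}\le\sqrt5\,|z_{k+1}|(|z_k|+|z_{k+1}|)\le4(|z_k|^2+|z_{k+1}|^2).$$
These two estimates give (16) with $\rho_0=1-c_0/4$. They also give $|z_{k+1}|\ge c|z_k|$ and $Q_{k+1}\asymp|z_{k+1}|^2$. Finally, $|z_{k+1}|\le|m_k|(2|z_k|+|z_{k-1}|)\le C|z_k|$ for $k>K$. This proves Claim 1.

Now let $\rho_0<\rho<1$ and suppose that $u^k\to0$. We shall derive (4). We have $v^k\to0$ and $x^k\to0$. Near the origin, $-\varphi(\xi,z)$ lies between two positive multiples of $|z|^2$. Hence $w_k\asymp|\hat z_k|^2\asymp Q_k$. With $d_k=\xi_k-\xi_{k-1}$, equation (14) reads

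$$d_{k+1}=\rho_kd_k-\theta_k\hat\xi_k+w_k. \tag{17}$$

**Claim 2.** *$(Q_k)$ is negligible.*

By (17), $d_{k+1}^-\le\rho d_k^-+\theta_k|\hat\xi_k|$. Hence
$$(1-\rho)\sum_{k=m}^nd_k^-\le d_m^-+\sum_{k=m}^n\theta_k|\hat\xi_k|,$$
and $(d_k^-)$ is negligible. Summing (17) gives
$$\sum_{k=m}^nw_k\le\xi_{n+1}-\xi_m+\sum_{k=m}^n\big(d_k^-+\theta_k|\hat\xi_k|\big).$$
So $(w_k)$ is negligible, and therefore so is $(Q_k)$.

**Claim 3.** *There are $\Psi_k\ge0$ with $\Psi_k\to0$ and $\Psi_{k+1}\le\Psi_k-d_k^2+CQ_k$ for large $k$.*

Put $\pi_k=(\hat\xi_k^2-\xi_k^2)^+$. For large $k$, (14) and (5) give
$$\xi_{k+1}^2-\xi_k^2\le\pi_k-\theta_k\hat\xi_k^2+w_k,\qquad\pi_{k+1}\le\rho\pi_k+w_k+2d_{k+1}^2.$$
Thus $V_k=\xi_k^2+\pi_k/(1-\rho)$ satisfies
$$V_{k+1}\le V_k-\theta_k\hat\xi_k^2+C_0(w_k+d_{k+1}^2)$$
for some $C_0$. By (17),
$$d_{k+1}^2\le\rho d_k^2+C(\theta_k^2\hat\xi_k^2+w_k^2).$$
Choose $A>0$ with $A-(A+C_0)\rho\ge1$. Since $\theta_k\to0$ and $w_k\to0$, the sequence $\Psi_k=V_k+Ad_k^2$ has the required properties.

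**Claim 4.** *$(\varepsilon_k^2)$ is negligible.*

For large $k$, the number $\ell_k=-\log Q_k$ is positive. If $\rho_k=\rho$, then (16) gives $\ell_{k+1}\le\ell_k-c_1$, where $c_1=\log(\rho/\rho_0)>0$. Otherwise the safeguard is active, and Claim 1 gives
$$\varepsilon_k^2\le\|u^k-u^{k-1}\|^2\le d_k^2+CQ_k,\qquad\ell_{k+1}\le\ell_k+C.$$
Since $\varepsilon_{k+1}\le\varepsilon_k$, in both cases
$$\varepsilon_{k+1}^2\ell_{k+1}\le\varepsilon_k^2\ell_k-c_1\varepsilon_k^2+C_1(d_k^2+Q_k).$$
By Claim 3, the nonnegative numbers $\Xi_k=\varepsilon_k^2\ell_k+C_1\Psi_k$ satisfy

$$\Xi_{k+1}\le\Xi_k-c_1\varepsilon_k^2+C_2Q_k. \tag{18}$$

If $\Xi_{k+1}>\Xi_k$, then $c_1\varepsilon_k^2<C_2Q_k$, and so
$$\Xi_{k+1}\le CQ_k(1-\log Q_k)+C_1\Psi_k=o(1).$$
Thus $\Xi_{k+1}\le\max\{\Xi_k,o(1)\}$ for all large $k$, which implies that $(\Xi_k)$ converges. Summing (18), we obtain
$$c_1\sum_{k=m}^n\varepsilon_k^2\le\Xi_m-\Xi_{n+1}+C_2\sum_{k=m}^nQ_k.$$
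Claim 2 now gives (4), contrary to the hypothesis. □

The next theorem shows that the square-root law ends exactly at $\rho=1$.

**Theorem 3.** *Let $\rho>1$, let $(\theta_k)$ be regular, and let $(\varepsilon_k)$ be nonincreasing with $\limsup_k\varepsilon_k/\theta_k>0$. For $S=H=\mathbb R$ and $f=g=0$, some run does not converge to $u^\dagger=0$.*

*Proof.* With $d_k=u^k-u^{k-1}$, the algorithm reads
$$d_{k+1}=(1-\theta_k)\rho_kd_k-\theta_ku^k.$$
Choose $\mu\in(0,1/3)$ with $\beta=(1-2\mu)\rho>1$, an integer $J\ge1$ with $\mu^2\beta^{J-1}\ge1$, and $K\ge2$ with $J\theta_k\le\mu$ for $k\ge K$. Start from $u^0=u^1=1$ and take $\rho_k=0$ for $k<K$. Then $d_K\ne0$.

For $k\ge K$, put $e_k=\bar\rho_k|d_k|=\min\{\rho|d_k|,\varepsilon_k\}$. If $\theta_ku^k\operatorname{sgn}d_k>\mu e_k$, take $\rho_k=0$ and call $k$ a *reset*. Otherwise take $\rho_k=\bar\rho_k$. When $k$ is not a reset, $d_{k+1}$ has the sign of $d_k$ and $|d_{k+1}|\ge(1-2\mu)e_k$. In all cases $|d_{k+1}|\ge\mu e_k>0$. Call $k$ *saturated* if $\rho|d_k|\ge\varepsilon_k$.

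**Claim 1.** *There are infinitely many saturated indices $k\geq K$, and consecutive ones differ by at most $J+1$.*

A block of $J$ consecutive unsaturated indices contains at most one reset. Indeed, suppose that $j<j'$ are consecutive resets in the block. By symmetry we may assume $u^{j+1}<0<d_{j+1}$. Then $d_{j+1},\dots,d_{j'}$ are positive and increasing, so $u^{j'}\le Jd_{j'}$. Hence $\theta_{j'}u^{j'}\le\mu d_{j'}\le\mu e_{j'}$, and $j'$ is not a reset.

Consequently, if $k+1,\dots,k+J$ are unsaturated, then
$$|d_{k+J+1}|\ge\mu\beta^{J-1}|d_{k+1}|\ge|d_{k+1}|/\mu.$$
Since $(\varepsilon_k)$ is bounded, the indices cannot all be unsaturated from some point on. If, in the same situation, $k$ is saturated, then $|d_{k+1}|\ge\mu\varepsilon_k$. Hence $|d_{k+J+1}|\ge\varepsilon_k$, and $k+J+1$ is saturated. This proves Claim 1.

**Claim 2.** *The run does not converge to $0$.*

Suppose that it does. Choose $c>0$ and arbitrarily large $k$ with $\varepsilon_k\ge c\theta_k$. On the window $k-N_k\le j\le k$ of Lemma 1 we have $\varepsilon_j\ge c\theta_j/2$. For large $k$ it follows that $\theta_j|u^j|\le\mu\varepsilon_j$ throughout the window.

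A saturated index $j$ in the window is therefore not a reset. It satisfies $|d_{j+1}|\ge\varepsilon_j/\rho$, so $j+1$ is saturated and the sign of the increment is unchanged. By Claim 1, some saturated index $j_0$ lies between $k-N_k$ and $k-N_k+J+1$. Thus
$$|u^{k+1}-u^{j_0}|\ge\frac{(N_k-J)c\theta_k}{\rho}\longrightarrow\frac{c}{2B\rho}>0.$$
Since $j_0\ge k/2$, this contradicts convergence. □

Call a choice of parameters *safe* if every run converges strongly to $u^\dagger$ for all $S,f,g$ satisfying (C1)–(C3), (G1) and (G2).

**Corollary 1.** *Let $\dim H\ge3$, let $(\varepsilon_k)$ be nonincreasing, and let $\rho_0$ be as in Theorem 2.*

*(i) For $\rho_0<\rho<1$, the parameters are safe if and only if (4) holds.*

*(ii) For $\rho_0<\rho\le1$ and regular $(\theta_k)$, they are safe if and only if $\varepsilon_k=o(\sqrt{\theta_k})$.*

*(iii) For $\rho>1$ and regular $(\theta_k)$, they are safe if and only if $\varepsilon_k=o(\theta_k)$.*

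*The same equivalences hold if only monotone $f$ and $g=0$ are admitted.*

*Proof.* Sufficiency is Theorem 1. The examples of Theorems 2 and 3 embed in $H$: take $S=H$ and compose $f$ with the orthogonal projection onto a subspace of the appropriate dimension. This proves necessity in (i) and (iii). For (ii), a run for a smaller value of $\rho$ is also a run for a larger one. Hence (4) is necessary, and Lemma 1 turns it into $\varepsilon_k^2=o(\theta_k)$. □

For example, let $\theta_k=(k+1)^{-\alpha}$ and $\varepsilon_k=(k+1)^{-b}$, where $0<\alpha\le1$ and $b>0$. Condition (3) requires $b>\alpha$. For every $\rho\le1$, the condition $b>\alpha/2$ suffices, and it is necessary when $\rho>\rho_0$ and $\dim H\ge3$.
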